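# Lower Bounds for Reusable Private Synthetic Graphs via Induced Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synthetic graph is meant to be queried many times. We study what this costs under edge-weight differential privacy with the $\ell_\infty$ neighboring relationship. Call a release *reusable* if it solves a given problem on every induced subgraph. For $\varepsilon\le 1$ and $0\le\delta\le(\varepsilon/100)^2$, publishing noisy copies of all weights of an $n$-vertex graph is reusable with additive error $O(\Lambda)$, where $\Lambda=(n^2/\varepsilon)\min(n,\sqrt{\ln(1/\delta)})$.

We show that this worst-case bound can barely be improved. For spanning trees and perfect matchings, the optimal error of a reusable release is $\Theta(\Lambda)$. For shortest paths and distances in undirected graphs, it lies between $\Lambda\cdot2^{-O(\sqrt{\log n})}$ and $O(\Lambda\cdot 2^{-\Omega(\log^* n)})$. The bound $\Lambda$ can therefore be beaten for paths by an unbounded factor, but by no polynomial factor. The lower bound uses Ruzsa–Szemerédi graphs, and the upper bound uses a regularity argument. Our lower bounds concern reuse and leave the optimal error for a single instance unsettled.

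**Keywords and phrases** differential privacy, synthetic graphs, lower bounds, Ruzsa–Szemerédi graphs

## 1 Introduction

Shortest paths, minimum spanning trees and minimum-weight perfect matchings often have to be computed on a part of a network: some junctions are closed, or only some participants need to be matched. In Sealfon's model of *edge-weight differential privacy* [17], the topology $G=(V,E)$ is public and the weights are private. Two weight vectors are neighbors if they are within distance one, in either the $\ell_1$ or the $\ell_\infty$ norm.

Aamand, Pagh and Retschmeier [1] show that under $\ell_1$, simple synthetic graphs are remarkably accurate for these problems. They also point out that a synthetic graph can be queried repeatedly at no further cost in privacy. Their accuracy guarantee survives such reuse. They prove that Laplace noise, capped so that weights stay non-negative, preserves all distances within $O(n/\varepsilon)$. The proof is a union bound over $4^n$ edge sets for each pair of vertices, so with a larger constant it covers all $2^n$ induced subgraphs at once.

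Under $\ell_\infty$, the noise must grow with the number of edges. Releasing all weights then gives error $O(n^3/\varepsilon)$ under pure DP and roughly $n^2/\varepsilon$ under approximate DP. A single solution is much cheaper. Under pure DP, error $O(n^2\log n/\varepsilon)$ suffices for each of the three problems [1, 12]. Under approximate DP, roughly $n^{3/2}/\varepsilon$ suffices for a spanning tree [15]. The authors of [1] leave the optimality of synthetic graphs under $\ell_\infty$ open, which suggests the following question.

> **Question:** Under $\ell_\infty$, can a better synthetic graph obtain these savings and remain accurate on every induced subgraph?

### 1.1 Our contributions

The answer is no for all three problems, whatever form the release takes. For undirected shortest paths, however, a very small saving is possible.

Throughout, privacy refers to the $\ell_\infty$ relationship, and we assume $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/100)^2$. With $\ln(1/0)=\infty$, put

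$$\kappa(d)=\frac1\varepsilon\sqrt{d\cdot\min\big(d,\ln(1/\delta)\big)},\qquad \Lambda=n\,\kappa(n^2).$$

A mechanism is *$\alpha$-reusable* for a problem if, with probability at least $1/2$, its output solves that problem within additive error $\alpha$ on all induced subgraphs (Definition 5). Known mechanisms release every weight within $O(\kappa(n^2))$ [10, 18] and are therefore $O(\Lambda)$-reusable. Table 1 compares this baseline with our results.

| Problem | Error upper bound | Error lower bound |
|---|---|---|
| Spanning tree | $O(\Lambda)$, baseline | $\Omega(\Lambda)$, Theorem 3 |
| Perfect matching | $O(\Lambda)$, baseline | $\Omega(\Lambda)$, Theorem 3 |
| Paths or distances, directed | $O(\Lambda)$, baseline | $\Omega(\Lambda/\log^3n)$, Theorem 4 |
| Paths or distances, undirected | $O(\Lambda\, 2^{-\Omega(\log^*n)})$, Theorem 2 | $\Lambda\, 2^{-O(\sqrt{\log n})}$, Theorem 1 |

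**Table 1.** Worst-case error of reusable mechanisms. Here $\Lambda=n^3/\varepsilon$ for $\delta=0$, and $\Lambda=n^2\sqrt{\ln(1/\delta)}/\varepsilon$ for $\delta\ge e^{-n^2}$.

**A lower bound for shortest paths.** A hard instance needs many relevant edges, so that the noise is large. It also needs long shortest paths, so that the noise accumulates. These demands conflict, because extra edges create shortcuts. Induced matchings let us meet both. An *$(r,q)$-Ruzsa–Szemerédi (RS) graph* is a graph whose edges are partitioned into $q$ induced matchings of size $r$.

▶ **Theorem 1 (Lower bound, undirected paths).** *Suppose there is a bipartite $(r,q)$-RS graph on at most $n/4$ vertices with $rq\ge10^5$. Then on some undirected $n$-vertex topology, every $(\varepsilon,\delta)$-DP mechanism that is $\alpha$-reusable for shortest paths, or for distances, has $\alpha=\Omega(r\,\kappa(rq))$. In particular, for all large $n$ there is a topology that forces*

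$$\alpha\ge\Lambda\cdot2^{-O(\sqrt{\log n})}.$$

*This holds even if all queries use one fixed pair $s,t$.*

**The baseline is not optimal for shortest paths.** Some unbounded loss in Theorem 1 is unavoidable. After a first noisy look at the weights, we can find $o(n^2)$ edges that carry all but $o(n)$ edges of a nearly shortest path for every query. We then measure these edges more precisely.

▶ **Theorem 2 (Upper bound, undirected paths).** *There is a constant $c>0$ such that for every undirected $n$-vertex topology, some $(\varepsilon,\delta)$-DP mechanism releases non-negative weights $\tilde w$ with the following guarantee, where $\alpha=O(\Lambda\,2^{-c\log^*n})$. With probability at least $0.9$, for all $S\subseteq V$ and all $s,t$ connected in $G[S]$:*

1. *the $s$–$t$ distances in $G[S]$ under $w$ and $\tilde w$ differ by at most $\alpha$;*
2. *every $\tilde w$-shortest $s$–$t$ path in $G[S]$ has true weight within $\alpha$ of the optimum.*

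*The mechanism makes two calls to a standard noisy release of weights (Lemma 6) and otherwise runs in polynomial time.*

The saving is of purely asymptotic interest, but a substantially larger one would have consequences in extremal combinatorics. By Theorem 1, an upper bound of $\Lambda/f(n)$ forces $\gamma=O(f(n)^{-1/3}+1/n)$ for every bipartite $(\gamma n,\gamma n)$-RS graph on $n/4$ vertices. A saving of $2^{\omega(\log^*n)}$ would thus improve on the bound given by Fox's removal lemma [8].

**Further results.** For trees and matchings, only a constant factor can be saved. Together with Theorem 2, this shows that undirected paths are strictly easier.

▶ **Theorem 3 (Trees and matchings).** *Let $n$ be large and $1\le q\le n/4$. For spanning trees, and likewise for perfect matchings, there are an $n$-vertex topology and $q$ fixed induced subgraphs, each omitting at most $2q+3$ vertices, with the following property. Every $(\varepsilon,\delta)$-DP mechanism that, on every input, solves all $q$ instances within error $\alpha$ with probability at least $1/2$ has $\alpha=\Omega(n\,\kappa(nq))$. In particular, the optimal worst-case error of a reusable mechanism is $\Theta(\Lambda)$.*

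▶ **Theorem 4 (Directed paths).** *For large $n$, there is a directed $n$-vertex topology on which every $(\varepsilon,\delta)$-DP mechanism that is $\alpha$-reusable for shortest paths, or for distances, has $\alpha=\Omega(\Lambda/\log^3n)$.*

**Organization.** Section 2 lists the remaining questions. Appendix A fixes notation and states the results we use. All proofs are in Appendix B, which is followed by a discussion of previous work.

## 2 Conclusion and Open Problems

Under $\ell_1$, the distance guarantee of [1] extends to all induced subgraphs at the cost of a constant factor. Under $\ell_\infty$ and pure DP, the same requirement raises the error of all three problems from $O(n^2\log n/\varepsilon)$ to $n^{3-o(1)}/\varepsilon$. Under approximate DP, it rules out the saving of roughly $\sqrt n$ that is available for a single spanning tree.

We have not closed the subpolynomial gap for undirected paths. Can the upper bound be expressed directly through the density of RS graphs? For directed paths, we do not know whether error $o(\Lambda)$ is possible. Finally, our queries for paths delete a constant fraction of the vertices. It would be interesting to find the optimal error when only a few vertices may be deleted.

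## A Preliminaries

Graphs and paths are simple, and weights are non-negative. For a vector $x$ and a set $Y$ of coordinates, write $x(Y)=\sum_{i\in Y}x_i$. The iterated base-two logarithm is $\log^*$. All hidden constants are absolute. For $d'\le d$, the definition of $\kappa$ gives

$$(d'/d)\,\kappa(d)\le\kappa(d')\le\sqrt{d'/d}\;\kappa(d).\tag{1}$$

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in Z]\le e^\varepsilon\Pr[\mathcal M(w')\in Z]+\delta$ for all events $Z$ whenever $\|w-w'\|_\infty\le1$. Our input domains are convex. Iterating the definition therefore shows that, for an integer $g$ and $\|w-w'\|_\infty\le g$,

$$\Pr[\mathcal M(w)\in Z]\le e^{g\varepsilon}\big(\Pr[\mathcal M(w')\in Z]+\delta/\varepsilon\big).\tag{2}$$

▶ **Definition 5 (Reusable mechanism).** A *query* is a set $S\subseteq V$, together with $s,t\in S$ in the case of paths and distances, for which $G[S]$ has a feasible solution. A mechanism is *$\alpha$-reusable* if its output determines a feasible solution for each query and, for every $w$, with probability at least $1/2$ all these solutions have true weight within $\alpha$ of optimal. For distances, the output instead determines a number for each query, and all these numbers must be within $\alpha$ of the true distances.

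We use the following consequence of the expected-error bounds of Steinke and Ullman [18] for pure DP and of Ghazi, Kumar and Manurangsi [10, Theorem 1] for approximate DP.

▶ **Lemma 6 ([10, 18]).** *There are a constant $C_0$ and an $(\varepsilon/2,\delta/2)$-DP mechanism* Release *that, given a vector with at most $d$ coordinates, returns it with $\ell_\infty$ error at most $C_0\kappa(d)$ with probability at least $0.99$.*

Every solution has at most $n$ edges, so applying Release to all weights gives the $O(\Lambda)$ baseline.

**Weak regularity.** Let $|V|=n$ and $\Gamma\subseteq V\times[n]$. A partition of $V$ and a partition of $[n]$ divide $V\times[n]$ into boxes. Let $\rho(b,j)$ be the density of $\Gamma$ in the box that contains $(b,j)$.

▶ **Lemma 7 (Frieze and Kannan [9]).** *Let $\eta>0$. Two such partitions with at most $K$ cells each can be refined to partitions with at most $K2^{1/\eta^2}$ cells each, whose density function $\rho$ satisfies*

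$$\Big|\,|\Gamma\cap(X\times Y)|-\sum_{(b,j)\in X\times Y}\rho(b,j)\Big|\le\eta n^2\qquad\text{for all }X\subseteq V,\ Y\subseteq[n].$$

This form follows from the usual proof. Splitting all cells along a violating pair $X,Y$ raises the mean of $\rho^2$ by more than $\eta^2$, and that mean lies in $[0,1]$.

## B Results

**Recovering signs.** All our lower bounds reduce from one problem: given $x\in[-R,R]^d$, find a set $Y$ that nearly minimizes $x(Y)$. The next lemma is a variant of the lower bound for one-way marginals [5, 18], proved by a correlation test in the spirit of [7]. We include a proof because we need it for signs and for our whole range of $\delta$.

▶ **Lemma 8.** *For $d\ge10^5$ there is $R\ge\kappa(d)/10^4$ with the following property. No $(\varepsilon,\delta)$-DP mechanism on $[-R,R]^d$ returns, for every $x$ and with probability at least $1/2$, a set $Y\subseteq[d]$ satisfying $x(Y)\le\min_{Y'}x(Y')+dR/100$.*

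**Proof.** Set

$$h=\min\Big(\frac d{10^5},\frac{\ln(1/\delta)}8\Big),\qquad g=\Big\lceil \frac h\varepsilon\Big\rceil,\qquad R=g\sqrt{\frac d{1000h}},\qquad\tau=\frac{dg}{5R}.$$

Our assumptions give $h\ge1$, $g\varepsilon\le2h$ and $\delta/\varepsilon\le\sqrt\delta\le e^{-4h}$. Moreover, $R\ge10g$, $R\ge\kappa(d)/10^4$ and $\tau^2/(2d)=20h$.

Suppose the mechanism exists. For $z\in\mathbb R^d$, clamp each coordinate to $[-R,R]$ and run the mechanism. Let $y(z)\in\{\pm1\}^d$ equal $-1$ exactly on the returned set. The error of that set is the sum of the clamped values $|z_i|$ over the coordinates where $y(z)$ has the wrong sign.

Draw $u$ with independent coordinates of density $e^{-|u_i|/R}/(2R)$. Independently draw a uniform $v\in\{\pm1\}^d$, and put $z=u+gv$. As $y(u)$ is independent of $v$, Hoeffding's inequality gives $\Pr[\langle y(u),v\rangle\ge\tau]\le e^{-20h}$. Apply (2) for each fixed $u,v$ and average:

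$$\Pr[\langle y(z),v\rangle\ge\tau]\le e^{2h}(e^{-20h}+e^{-4h})<0.14.\tag{3}$$

We now bound the same probability from below. Given $z$ and $y(z)$, the signs $v_i$ are independent, with means

$$\mu_i=\tanh\frac{|z_i+g|-|z_i-g|}{2R}.$$

Thus $|\mu_i|\le\tanh(g/R)$, and $\mu_i=\operatorname{sign}(z_i)\tanh(g/R)$ when $|z_i|\ge g$.

Each $z_i$ has density at most $1/(2R)$. Hence, except with probability $e^{-d/50}$, at most $d/5$ coordinates have $|z_i|<R/10$. If the mechanism succeeds, at most $d/10$ of the other coordinates get the wrong sign. So with probability at least $0.49$,

$$\langle y(z),\mu\rangle\ge(0.7-0.3)\,d\tanh(g/R)\ge1.95\,\tau,$$

where we used $g/R\le0.1$. Given such an outcome, Hoeffding's inequality shows that $\langle y(z),v\rangle<\tau$ has probability at most $e^{-18h}$. The probability in (3) is therefore at least $0.48$, a contradiction. ◀

We store a matrix $x$ in the weights so that the $j$th query exposes its row $x_j$.

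▶ **Definition 9 (Encoding).** An *$(r,q)$-encoding* consists of a topology $G$, queries $S_1,\dots,S_q$ and, for every $R>0$, a map from matrices $x\in[-R,R]^{q\times r}$ to non-negative weights $w_x$. Each weight is a constant, or a constant plus one entry of $x$. There must be numbers $c_j$ and decoders $\mathrm{Dec}_j$ from solutions to subsets of $[r]$, independent of $x$, such that:

- **(E1)** every feasible solution $F$ in $G[S_j]$ has $w_x(F)\ge c_j+x_j(\mathrm{Dec}_j(F))$;
- **(E2)** for each $Y\subseteq[r]$, some feasible solution in $G[S_j]$ has weight $c_j+x_j(Y)$.

An encoding for $s$–$t$ paths *supports distances* if in addition:

- **(E3)** for all $j$ and $Y$, there is a set $S_{j,Y}$, independent of $x$, such that the $s$–$t$ distance in $G[S_{j,Y}]$ is $c_j+x_j(Y)$.

▶ **Lemma 10.** *Fix an $(r,q)$-encoding with $rq\ge10^5$. An $(\varepsilon,\delta)$-DP mechanism that, on every input, solves all its $q$ queries within error $\alpha$ with probability at least $1/2$ has $\alpha\ge r\kappa(rq)/10^6$. If the encoding supports distances, half this bound holds for $(\varepsilon,\delta)$-DP mechanisms that are $\alpha$-reusable for distances.*

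**Proof.** Take $R$ from Lemma 8 with $d=rq$. The map $x\mapsto w_x$ sends neighbors to neighbors, so anything computed from the release is private in $x$.

Let $F_j$ be the solution for $S_j$, and put $Y_j=\mathrm{Dec}_j(F_j)$. On success, (E1) and (E2) give $x_j(Y_j)\le\min_Yx_j(Y)+\alpha$ for every $j$. Together the sets $Y_j$ have error at most $q\alpha$, and Lemma 8 forces $q\alpha>rqR/100$.

For distances, let $Y_j$ be a set $Y$ that minimizes the reported distance in $G[S_{j,Y}]$. By (E3) its error is at most $2\alpha$, and the same argument applies. ◀

### B.1 Private Spanning Trees and Perfect Matchings

**Proof of Theorem 3.** By Lemma 10 and (1), it suffices to give $(r,q)$-encodings with $r=\Omega(n)$. The last claim of the theorem is then the case $q=\lfloor n/4\rfloor$.

*Spanning trees.* Let $r=n-q-1$. Take vertices $u_1,\dots,u_r$ and hubs $h_0,\dots,h_q$. For $i\in[r]$ and $j\in[q]$, add edges with weights

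$$w_x(u_ih_0)=R,\qquad w_x(u_ih_j)=R+x_{j,i},\qquad w_x(h_0h_j)=0.$$

The set $S_j$ consists of all $u_i$ and the hubs $h_0,h_j$. Put $c_j=rR$ and $\mathrm{Dec}_j(F)=\{i:u_ih_j\in F\}$. If $i$ is not decoded, the tree $F$ must contain $u_ih_0$, which gives (E1). For (E2), take $h_0h_j$, and attach $u_i$ to $h_j$ if $i\in Y$ and to $h_0$ otherwise.

*Perfect matchings.* Let $r=\lfloor(n-2q)/4\rfloor$. Take the complete bipartite graph between vertices $a_i^0,a_i^1$ for $i\in[r]$ and vertices $b_p^0,b_p^1$ for $p\in[r+q]$. Pad it with at most three isolated vertices.

An edge between a copy of $a_i$ and a copy of $b_p$ has *displacement* $p-i$ and base weight $R+rR(p-i)^2$. For $j\in[q]$, add $x_{j,i}$ to the weight of $a_i^1b_{i+j}^1$. The set $S_j$ consists of all left vertices and both copies of $b_{j+1},\dots,b_{j+r}$. Put $c_j=2r(R+rRj^2)$.

A perfect matching $F$ of $G[S_j]$ has $2r$ edges, whose displacements $D_e$ sum to $2rj$. Its base weight is therefore

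$$c_j+rR\sum_{e\in F}(D_e-j)^2.$$

If every displacement equals $j$, let $\mathrm{Dec}_j(F)=\{i:a_i^1b_{i+j}^1\in F\}$. Then (E1) holds with equality. Every subset of $[r]$ arises this way, which gives (E2).

Otherwise let $\mathrm{Dec}_j(F)=\emptyset$. The base weight is now at least $c_j+rR$, and at most $r$ edges of $F$ carry an entry of $x$. Hence $w_x(F)\ge c_j$, which is (E1). ◀

### B.2 Lower Bounds for Private Shortest Paths

#### B.2.1 Undirected graphs

We string the edges of an induced matching along a fixed line. A second copy of one side of the RS graph lets a path return to the line just after the point where it left.

**Proof of Theorem 1.** Let the RS graph have sides $A=[k]$ and $B$ and induced matchings $M_1,\dots,M_q$. Our topology contains $A$, $B$, line vertices $p_0,\dots,p_k$, and two more vertices $a'$ and $o_a$ for each $a\in A$. That makes $4k+1+|B|\le n$ vertices, and we pad with isolated ones. Let $s=p_0$ and $t=p_k$. The edges are as follows.

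- For $a\in A$, the edge $p_{a-1}o_a$ has weight $R$. The edges $o_ap_a$, $p_{a-1}a$ and $a'p_a$ have weight $0$.
- If $ab$ is the $i$th edge of $M_j$, then $ab$ has weight $R+x_{j,i}$ and $ba'$ has weight $0$.

Let $S_j$ contain all line vertices, all $o_a$, and the vertices $a,b,a'$ for each $ab\in M_j$.

Because $M_j$ is induced, such a vertex $b$ has exactly the neighbors $a$ and $a'$ in $G[S_j]$. So $G[S_j]$ is a series of $k$ segments. Segment $a$ contains the route $p_{a-1},o_a,p_a$ of weight $R$. If $a$ lies on the $i$th edge $ab$ of $M_j$, the segment also contains the detour $p_{a-1},a,b,a',p_a$ of weight $R+x_{j,i}$. There are no other edges.

The $s$–$t$ paths thus correspond to the sets $Y\subseteq[r]$ of detours taken, and the path for $Y$ weighs $kR+x_j(Y)$. This gives (E1) and (E2). Each of these paths is induced, so its vertex set serves as $S_{j,Y}$ in (E3). Lemma 10 gives $\alpha=\Omega(r\kappa(rq))$.

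For the explicit bound, we use the construction of Ruzsa and Szemerédi [16]. Let $q=\lfloor n/20\rfloor$. By Behrend's theorem [4], some set $U\subseteq[q]$ of size $r\ge q\,2^{-O(\sqrt{\log q})}$ has no non-trivial three-term progression. On sides $[2q]$ and $[3q]$, take the matchings

$$M_j=\{(j+u,\,j+2u):u\in U\},\qquad j\in[q].$$

An edge determines $j$ and $u$, so the matchings are disjoint. If $(j+u_1,j+2u_2)$ is an edge with $u_1,u_2\in U$, then $2u_2-u_1\in U$, which forces $u_1=u_2$. So the matchings are induced. Finally, (1) gives $r\kappa(rq)\ge(r^2q/n^3)\Lambda\ge\Lambda\,2^{-O(\sqrt{\log n})}$. ◀

#### B.2.2 Directed graphs

In a directed graph, unwanted arcs are harmless if they are too heavy or lead backwards. A shifting network can then replace the RS graph, at the price of exponentially large weights.

**Proof of Theorem 4.** Let $N=2^\ell$. We give an $(N,N)$-encoding with rows indexed by $j\in\{0,\dots,N-1\}$.

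The network has vertices $u_{k,y}$ for $0\le k\le\ell$ and $0\le y<2N$. For $k<\ell$, $\xi\in\{0,1\}$ and $y\ge\xi2^k$, add a switch vertex $v_{k,y,\xi}$ and arcs

$$u_{k,y}\to v_{k,y,\xi}\to u_{k+1,\,y-\xi2^k}.$$

Add vertices $s=p_0,\dots,p_N=t$ with arcs $u_{\ell,i}\to p_i$. For $i\in[N]$ and $\xi\in\{0,1\}$, add a vertex $a_i^\xi$ and an arc $p_{i-1}\to a_i^\xi$. All arcs so far have weight zero. Finally, for each $j$ add the *class $j$* arcs $a_i^\xi\to u_{0,i+j}$ of weight $W_j+\xi x_{j,i}$, where $W_j=R(3N)^j$.

The query $S_j$ deletes every switch $v_{k,y,\xi}$ for which $\xi$ differs from bit $k$ of $j$. The network then subtracts $j$. After a class $j'$ arc out of $a_i^\xi$, the next $p$-vertex on a path can only be $p_{i+j'-j}$.

Put $c_j=NW_j$ and consider an $s$–$t$ path in $G[S_j]$. If it uses a class above $j$, its weight is at least $W_{j+1}-R\ge c_j+NR$, and we decode it as $\emptyset$.

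Otherwise, the path visits $p_0,p_1,\dots,p_N$ in order and uses only class $j$. Indeed, the first arc of a lower class would lead to a dead end or to a vertex already visited. We decode the path as the set $Y$ of indices $i$ for which it visits $a_i^1$. Its weight is $c_j+x_j(Y)$, and every $Y$ occurs. This proves (E1) and (E2).

For (E3), also delete $a_i^0$ for $i\in Y$ and $a_i^1$ for $i\notin Y$. The path for $Y$ remains, and every other remaining path weighs at least $c_j+NR\ge c_j+x_j(Y)$.

The graph has $O(N\log N)$ vertices, so we may take $N=\Theta(n/\log n)$. Lemma 10 and (1) give $\alpha=\Omega((N/n)^3\Lambda)$. ◀

### B.3 An Upper Bound for Private Shortest Paths

A shortest path in an induced subgraph may have chords, but they must be heavy. We first show that the matchings arising from such paths cannot be packed densely. We then use this to choose which edges to measure again.

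#### B.3.1 Packing near matchings

Suppose every vertex has a *list*, that is, a linear order on its neighbors. Each edge $ab$ gives two *arcs*, $(a,b)$ and $(b,a)$. The arc $(a,b)$ has tail $a$ and head $b$. An *arc matching* is a set of arcs with distinct tails and distinct heads. It is *$D$-near* if, for each of its arcs $(a,b)$, at most $D$ of its heads precede $b$ in the list of $a$.

▶ **Lemma 11.** *There is a constant $c_1\in(0,1]$ such that the following holds for every $n$-vertex graph, all lists and all $\beta\in[1/n,1]$. If $M_1,M_2,\dots$ are at most $n$ pairwise disjoint $\beta n$-near arc matchings, then*

$$\sum_j|M_j|\le 2n^2\cdot2^{-c_1\log^*(1/\beta)}.$$

The proof adapts the entropy increment method of Fox [8], in the weak regularity form of Moshkovitz and Shapira [14].

**Proof.** Let $T=\{(a,b,j):(a,b)\in M_j\}$ and $|T|=\gamma n^2$, where we may assume $\gamma>0$. Any two coordinates of a triple determine the third. Hence the projections $T_1,T_2,T_3$ of $T$ to the coordinates $(a,b)$, $(a,j)$ and $(b,j)$ each have $\gamma n^2$ elements, inside ground sets of size $n^2$. We order the triples with tail $a$ according to the list of $a$.

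*Step 1: a potential.* Consider a partition of $V$ and a partition of $[n]$, with cells denoted by $B$ and $J$. They divide the three ground sets into boxes of the forms $\{a\}\times B$, $\{a\}\times J$ and $B\times J$, respectively. For a triple in $T$, let $\rho_m$ be the density of $T_m$ in the box containing its $m$th projection. For a uniformly random triple, define

$$\Phi=\mathbb E[\ln\rho_1+\ln\rho_2+\ln\rho_3].$$

Summing over boxes gives $\mathbb E[1/\rho_m]\le1/\gamma$. By Jensen's inequality, $3\ln\gamma\le\Phi\le0$.

Now refine the partitions, and consider an old box that meets $T_m$. Let $\mu$ be the distribution of the new box containing a uniform element of $T_m$ in the old box. Let $\nu$ be the corresponding distribution for a uniform element of the whole old box. The ratio $\mu/\nu$ equals the new density divided by the old one. So the increase in $\Phi$ is the expected sum of the three divergences $\mathrm{KL}(\mu\|\nu)$ at the boxes of a random triple. In particular, it is non-negative.

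*Step 2: a refinement that gains little.* Put $K_0=\lceil10^5/\gamma^3\rceil$ and $K_{i+1}=K_i2^{K_i^6}$. Start with the trivial partitions. In round $i=0,1,\dots$, apply Lemma 7 to $\Gamma=T_3$ with $\eta=K_i^{-3}$. Before round $i$, each partition has at most $K_i$ cells.

Some round $i\le3\cdot10^7\ln(1/\gamma)$ increases $\Phi$ by at most $10^{-7}$. Fix this round and write $K=K_i$, so that $\eta\le10^{-5}\gamma^3/K^2$. Below, cells and the densities $\rho_m$ refer to the partitions before this round. We write $\rho'$ for the density function of $T_3$ after it.

*Step 3: a typical triple.* For $(a,b,j)\in T$ with cells $B\ni b$ and $J\ni j$, let

$$N_B=\{b'\in B:(a,b')\in T_1\},\qquad N_J=\{j'\in J:(a,j')\in T_2\}.$$

Each element of either set comes from a unique triple with tail $a$. Let $X\subseteq N_B$ consist of the elements whose triple is no later than $(a,b,j)$. Let $Y\subseteq N_J$ consist of those whose triple is no earlier. We claim that some triple satisfies all of the following:

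1. in each of its three boxes, $\mu$ and $\nu$ have total variation distance at most $0.001$;
2. $|N_B|$ and $|N_J|$ are at least $\gamma n/(10K)$, and $\rho_3\ge\gamma/10$;
3. $|X|\ge|N_B|/5$ and $|Y|\ge|N_J|/5$.

Choose the triple uniformly. By Markov's inequality, the three divergences sum to more than $2\cdot10^{-6}$ with probability at most $1/20$. Otherwise Pinsker's inequality gives condition 1.

There are at most $nK$ boxes of each of the first two forms, so each size bound in condition 2 fails with probability at most $1/10$. The same holds for the bound on $\rho_3$, since $\mathbb E[1/\rho_3]\le1/\gamma$.

Given the box $\{a\}\times B$, the size $|X|$ is uniform in $\{1,\dots,|N_B|\}$, and similarly for $|Y|$. So each part of condition 3 fails with probability at most $1/5$. These failure probabilities sum to $3/4$, which proves the claim. Fix such a triple.

*Step 4: counting $T_3\cap(X\times Y)$ in two ways.* Call a pair in $B\times J$ *poor* if $\rho'<\rho_3/2$ at that pair. In this box, $\mu(\text{poor})\le\nu(\text{poor})/2$, so condition 1 gives $\nu(\text{poor})\le0.002$.

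By condition 1 for the other two boxes, the new box containing a uniform pair from $N_B\times N_J$ has a distribution within distance $0.002$ of this $\nu$. So at most a $0.004$ fraction of $N_B\times N_J$ is poor. By condition 3, $X\times Y$ makes up at least a $0.04$ fraction. With condition 2, we get

$$\sum_{X\times Y}\rho'\ \ge\ 0.036\cdot\Big(\frac{\gamma n}{10K}\Big)^2\cdot\frac\gamma{20}\ \ge\ 1.8\,\eta n^2.$$

Lemma 7 now gives $|T_3\cap(X\times Y)|\ge0.8\,\eta n^2$.

On the other hand, take $j'\in Y$, and let $(a,b')$ be the arc of $M_{j'}$ with tail $a$. Every element of $X$ precedes or equals $b'$ in the list of $a$. Since $M_{j'}$ is $\beta n$-near, at most $\beta n+1$ elements of $X$ are heads of $M_{j'}$. Summing over $j'$ gives $|T_3\cap(X\times Y)|\le2\beta n^2$.

Together, the two bounds give $1/\beta\le2.5K_i^3\le K_{i+1}$. Each term of the sequence $(K_i)$ is at most doubly exponential in the previous one, so

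$$\log^*(1/\beta)\le\log^*K_0+2(i+1)=O(\log(2/\gamma)).$$

Rearranging proves the lemma. ◀

#### B.3.2 The mechanism

We may assume that $n$ exceeds any fixed constant, since for bounded $n$ the baseline proves Theorem 2. Set

$$L=\lceil\log\log n\rceil,\qquad D=\lceil n/L\rceil,\qquad k=\lfloor2^{(c_1/5)\log^*n}\rfloor,\qquad r=\lceil n/k^2\rceil.$$

For large $n$ we have $4\le k\le L$ and $r\le2n/k^2$. Put $\sigma=C_0\kappa(n^2)$ and $\sigma'=C_0\kappa(r^2)$. By (1), $\sigma'\le2\sigma/k^2$.

**Algorithm 1** (reusable synthetic graph)

1. Compute $\hat w=\text{Release}(w)$. Sort the list of every vertex by increasing $\hat w$, breaking ties by index. Let $H$ be an empty set of arcs.
2. Perform $n^3$ trials, each as follows.
   - Start with $U=V$ and make $L$ independent *cuts*. A cut picks $a\in V$ and $\ell\in\{0,\dots,L\}$ uniformly. It removes from $U$ the first $\ell D$ entries of the list of $a$, or all entries if there are fewer.
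   - Call an arc $(a,b)\notin H$ *eligible* if $b\in U$ and at most $2D$ vertices of $U$ precede $b$ in the list of $a$.
   - If some arc matching consists of $r$ eligible arcs, add one such matching to $H$. The trial is then *successful*.
3. Let $E_H$ be the set of edges underlying $H$. Compute $w'=\text{Release}(w|_{E_H})$.
4. Return $\tilde w(e)=\max(0,w'(e)+\sigma')$ for $e\in E_H$, and $\tilde w(e)=\max(0,\hat w(e)+\sigma)$ for all other edges.

Each trial needs one bipartite matching computation between tails and heads, so it takes polynomial time.

▶ **Lemma 12.** *For every $\hat w$, we always have $|H|<r^2$. With probability at least $1-ne^{-n}$, no $0$-near arc matching of size $2r$ is disjoint from the final set $H$.*

**Proof.** The matchings added to $H$ are disjoint. Each is $2D$-near, because its heads lie in the set $U$ of its trial. For $\beta=2D/n$ and large $n$, we have $\log^*(1/\beta)\ge\log^*n-3$. The bound of Lemma 11 is then less than $n^2/k^4\le r^2$. As $r\le n$, fewer than $r$ trials succeed, and $|H|<r^2$.

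Now suppose that at the start of a trial, a $0$-near arc matching $M$ of size $2r$ is disjoint from $H$. We show that the trial succeeds with probability at least $1/n$.

For $(a,b)\in M$, let $Z_a$ be the longest prefix of the list of $a$ that omits $b$ and has length divisible by $D$. It contains no head of $M$. Call the tail $a$ *heavy* if $|Z_a\cap U|\ge D$ for the current $U$.

While at least $r$ tails are heavy, call a cut *good* if it picks a heavy tail $a$ and $\ell=|Z_a|/D$. When fewer are heavy, call it good if it picks $\ell=0$. Given the past, each cut is good with probability at least $r/(n(L+1))\ge L^{-4}$. So all cuts are good with probability at least $L^{-4L}\ge1/n$.

In that event, $U$ retains all heads of $M$. Also, fewer than $r$ tails are heavy at the end. Otherwise at least $r$ were heavy throughout, every cut removed at least $D$ vertices, and $U$ would be empty because $LD\ge n$. If $(a,b)\in M$ and $a$ is not heavy, then fewer than $2D$ vertices of $U$ precede $b$ in the list of $a$. So at least $r$ arcs of $M$ are eligible, and the trial succeeds.

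Split the trials into $n$ blocks of $n^2$ trials. Some block has no success. If a matching as in the statement is disjoint from the final $H$, it was disjoint from $H$ throughout that block. For a given block, the probability that such a matching exists at its start and no trial succeeds is at most $(1-1/n)^{n^2}\le e^{-n}$. A union bound over the blocks finishes the proof. ◀

▶ **Lemma 13.** *Suppose that $\|\hat w-w\|_\infty\le\sigma$ and that no $0$-near arc matching of size $2r$ is disjoint from $H$. Let $s,t$ have finite distance $d$ in $G[S]$. Then some $s$–$t$ path $P$ in $G[S]$ has $w(P)\le d+3\sigma n/k$ and fewer than $4kr$ edges outside $E_H$.*

**Proof.** Let $\lambda=3\sigma/k$. Among the $s$–$t$ paths in $G[S]$, let $P$ minimize $w(P)+\lambda|P|$, where $|P|$ is the number of edges. Comparing with a shortest path gives $w(P)\le d+\lambda n$.

Suppose $P$ has at least $4kr$ edges outside $E_H$. Going along $P$, mark every $k$th such edge until $4r$ are marked. Successive marked edges are separated by at least $k-1$ edges of $P$. Group the marked edges into $2r$ consecutive pairs. From each pair choose an edge of smaller $\hat w$, and orient it so that its tail is the endpoint closer along $P$ to the other edge of the pair. This gives an arc matching $M$ of size $2r$ that is disjoint from $H$.

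Let $(a,b)\in M$, and let $b'\ne b$ be a head of $M$ adjacent to $a$. The edge $ab'$ belongs to $G[S]$, since the subgraph is induced. On $P$, the vertex $a$ lies between the two edges of its pair, while $b'$ belongs to another pair. So the subpath between $a$ and $b'$ contains one edge $f$ from the pair of $a$, and at least $k-1$ further edges.

The graph is undirected, so this subpath can be replaced by $ab'$ whichever of $a$ and $b'$ comes first. The minimality of $P$ gives $w(ab')+\lambda\ge w(f)+k\lambda$. Since $k\ge4$,

$$\hat w(ab')\ \ge\ \hat w(f)+(k-1)\lambda-2\sigma\ >\ \hat w(f)\ \ge\ \hat w(ab).$$

So $b'$ comes after $b$ in the list of $a$. Hence $M$ is $0$-near, a contradiction. ◀

**Proof of Theorem 2.** The set $H$ depends on $w$ only through $\hat w$. Algorithm 1 therefore post-processes an adaptive composition of two $(\varepsilon/2,\delta/2)$-DP mechanisms, and it is $(\varepsilon,\delta)$-DP.

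By Lemmas 6 and 12, with probability at least $0.98-ne^{-n}\ge0.9$, the hypotheses of Lemma 13 hold and $|w'(e)-w(e)|\le\sigma'$ on $E_H$. In that case, $0\le\tilde w-w\le2\sigma'$ on $E_H$, and $0\le\tilde w-w\le2\sigma$ on all other edges.

Fix a query with true distance $d$. Let $P$ be the path from Lemma 13, and let $\tilde P$ be any $\tilde w$-shortest $s$–$t$ path in $G[S]$. Then

$$d\le w(\tilde P)\le\tilde w(\tilde P)\le\tilde w(P)\le d+\frac{3\sigma n}k+2\sigma'n+8\sigma kr\le d+\frac{20\,\sigma n}k.$$

Since $\sigma n=C_0\Lambda$, both claims follow with $c=c_1/5$. ◀

## Previous Work

**Private graph optimization.** The model and the use of noisy weights are due to Sealfon [17]. Encoding a dataset in the weights and decoding it from a solution is the approach of [17], sharpened in [1] and by Imola, Pagh and Retschmeier [13]. Those reconstruction bounds are for $\ell_1$. For single instances under $\ell_\infty$, the literature gives lower bounds of order $n^2\log n/\varepsilon$ for trees and matchings under pure DP [1, 12], and roughly $n^{3/2}/\varepsilon$ for trees under approximate DP [15]. For paths, [1, Table 2] records $\Omega(n/\varepsilon)$. We know of no stronger published bounds for releases that must serve all induced subgraphs.

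**Releasing vectors.** That $d$ values of sensitivity one require error of order $\kappa(d)$ goes back to [5, 18]. Matching upper bounds appear in [6, 10, 18]. These lower bounds do not apply directly to graph problems, where a mechanism need not estimate all weights. Theorem 2 exploits exactly that freedom.

**Induced matchings.** Goel, Kapralov and Khanna [11] related RS graphs to *matching covers*, which are sparse subgraphs that approximately preserve matchings between all vertex subsets. Assadi, Behnezhad, Khanna and Li [2] used regularity to construct covers with $o(n^2)$ edges. Our set $H$ plays a similar role for weighted paths. Behnezhad and Ghafari [3] introduced and bounded *ordered* RS graphs, which have one global order on the matchings. Lemma 11 allows a separate order at each vertex. The cuts in Algorithm 1 resemble the removal of neighborhoods of pivot vertices in [3].
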